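# Three Is Harder Than Two: The Exact Boundary for Choosing Decisive Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Which inputs should a system read so that, once the others are averaged out, every reading has exactly one best action? Simas proved that finding such a *decisive* set within a budget is $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete for circuit utilities, two actions, and uniform inputs with up to four values. We classify the problem for every fixed bound on domain size and every fixed number of actions.

With Boolean inputs and two actions, it is only $\mathsf{coC}_{=}\mathsf P$-complete, even for dependent inputs with a circuit-defined distribution. Every other case is $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete. One three-valued input among Boolean inputs suffices, and so does a third action. Both lower bounds hold for classifiers under the uniform distribution.

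For these classifiers on $n$ inputs, distinguishing an optimum of at most $n^\varepsilon$ from one of at least $n-n^\varepsilon$ is equally hard, for each fixed $0<\varepsilon<1/2$. With bounded integer utilities, so is deciding whether any decisive set exists. For decision-tree utilities on uniform inputs, the same boundary separates polynomial time from $\Sigma_2^P$-completeness.

## 1. Introduction

Suppose a pump controller must either run or wait, and without a sensor the two choices have equal expected payoff. A float switch is up half the time. If running gains one unit when the switch is up, it must lose one unit when the switch is down, because the average gain is zero. Both readings settle the choice.

Now replace the switch by a gauge with three equally likely levels, at which running gains $1$, $0$, and $-1$. The average is still zero, and the gauge is still informative. At the middle level, however, the actions tie.

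Simas (2026) calls a set of inputs *decisive* if each of its readings has a unique best action. His Theorem 6.35 shows that finding one within a budget is $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete with two actions and independent uniform inputs of at most four values. That leaves the Boolean and ternary cases unclassified. The switch and the gauge explain how they differ.

**With bits and two actions, a smallest informative set is decisive.** Keep as few bits as possible, subject to some reading favoring one action. Then all readings have score gaps of the same nonzero magnitude. The auditor never needs to search for a tied reading, and a single exact count answers the budget question.

**One gauge restores the full difficulty.** A single ternary input can force a set of bits to avoid ties for two unrelated functions at once. We use one function to determine which sets are allowed and the other to test a quantified counting formula. A third action can play the same role as the ternary input.

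**Keeping extra inputs does not help.** In both constructions, every decisive set encodes a solution of the formula. The budget plays no part. This lets us prove hardness of approximation for the whole class $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$, where the earlier approximation bound was NP-hardness.

**Reading route.** Section 2 fixes the model, and Section 3 treats two actions on Boolean inputs. Section 4 states the main results, Theorems 4.1 and 4.2, and compares them with earlier work. Section 5 proves them, and Section 6 collects the classifications. Hardness refers throughout to polynomial-time many-one reductions.

## 2. What a Decisive Input Set Must Guarantee

### 2.1 Scores and Encodings

An instance has a state space $X_1\times\cdots\times X_n$ with $|X_i|\le q$, and actions $1,\ldots,r$. The numbers $q,r\ge2$ are fixed. One circuit gives a nonnegative integer weight $P(x)$, not identically zero. Another gives an integer utility $U(a,x)$. Positive rescaling of either changes nothing below, so this includes the dyadic encoding of Simas (2026). We write $\Lambda$ for the length of the instance, with circuits listed gate by gate.

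For a set $I$ of inputs, a *fiber* consists of all states giving one reading $x_I$.

**Definition 2.1 (Decisive Set).** Put
$$F_I(x,a)=\sum_{x':\,x'_I=x_I}P(x')\,U(a,x').$$
The set $I$ is *decisive* if, for every $x$, exactly one action maximizes $F_I(x,\cdot)$. Let $\mathrm{OPT}$ be the least size of a decisive set, or $\infty$ if none exists. The *budget problem* asks whether $\mathrm{OPT}\le k$.

A *uniform classifier* has constant $P$ and $U(a,x)=\mathbf 1[C(x)=a]$ for a circuit $C$. Here decisiveness means that every fiber has a unique most frequent label. The full input set always qualifies.

Bits take values in $\{0,1\}$. For a list of bits, $\chi(\cdot)$ is $+1$ if their sum is even and $-1$ otherwise. For a function $f$ on a product, $f_I(x)$ is the *unweighted* average of $f$ over the fiber of $x$. With two actions, the *gap* is $U(1,\cdot)-U(2,\cdot)$.

### 2.2 The Counting Source

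An exponential sum of polynomial-time computable integers is a GapP function. The class $\mathsf{coC}_{=}\mathsf P$ consists of the sets on which some GapP function is nonzero. It lies inside PP, and PP can compare two GapP values (Fenner, Fortnow, and Kurtz 1994).

We import three complete problems.

1. Given a circuit $h$ with values $\pm1$, deciding whether $\sum_p h(p)\ne0$ is $\mathsf{coC}_{=}\mathsf P$-complete (Wagner 1986).
2. Given a 3-DNF $\varphi$, deciding $\exists z\,\forall u\,\varphi(z,u)$ is $\Sigma_2^P$-complete (Stockmeyer 1976; Wrathall 1976).
3. Given a circuit $h$ with values in $\{-1,0,1\}$, deciding
$$\exists z\in\{0,1\}^N\ \forall u:\qquad G(z,u):=\sum_{p\in\{0,1\}^m}h(z,u,p)\ne0\tag{1}$$
is $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete (Simas 2026, Lemmas 6.33 and 6.34, building on Wagner 1986 and Torán 1991).

We normalize (1) in two steps. First replace $h$ by $h(z,u,p)h(z,u,p')$ and sum over both $p$ and $p'$, which squares $G$. Then add one summation bit $e$ and replace every value $0$ by $\chi(e)$, which doubles $G$. We may therefore assume
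$$h\in\{-1,1\},\qquad G\ge0,\qquad m\text{ odd},\qquad N\ge1.$$
Call $z$ *good* if $G(z,u)\ne0$ for all $u$.

The budget problem always belongs to $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$, as Simas observed. Guess $I$, and ask an $\mathsf{NP}^{\mathsf{PP}}$ oracle whether two actions share the maximum on some fiber. The same argument covers the existence of any decisive set, or of a decisive proper subset of the inputs.

## 3. Algorithms for Two Actions on Boolean Inputs

The float-switch argument extends to any number of bits. On $\{0,1\}^n$, put
$$f(x)=P(x)\bigl(U(1,x)-U(2,x)\bigr),\qquad \hat f(T)=2^{-n}\sum_x f(x)\chi(x_T).$$
The weights are absorbed into $f$, so the inputs need not be independent.

**Lemma 3.1 (A Minimal Informative Set Has No Ties).** *With two actions and Boolean inputs, the inclusion-minimal decisive sets are exactly the inclusion-minimal sets $T$ with $\hat f(T)\ne0$. In particular,*
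$$\mathrm{OPT}=\min\{|T|:\hat f(T)\ne0\}.$$

*Proof.* The difference between the two scores on a fiber is $2^{n-|I|}f_I(x)$. Thus $I$ is decisive exactly when $f_I$ has no zero. Averaging the Fourier expansion gives
$$f_I(x)=\sum_{T\subseteq I}\hat f(T)\chi(x_T).$$
Every decisive set therefore contains some $T$ with $\hat f(T)\ne0$. Conversely, if $T$ is minimal with this property, then $f_T(x)=\hat f(T)\chi(x_T)$ has no zero, so $T$ is decisive. Each member of either family contains a member of the other. Hence their minimal members agree. ∎

A sum of squares now tests all small sets together.

**Theorem 3.2 (One Count Settles the Budget).** *Assume two actions and Boolean inputs.*

1. *The budget problem is $\mathsf{coC}_{=}\mathsf P$-complete. For every fixed $0<\varepsilon<1$, distinguishing $\mathrm{OPT}=1$ from $\mathrm{OPT}>n^{1-\varepsilon}$ is already $\mathsf{coC}_{=}\mathsf P$-hard for uniform classifiers.*
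2. *Deciding whether a decisive set exists is NP-complete. So is deciding whether a proper subset of the inputs is decisive.*

*Proof.* By Lemma 3.1, $\mathrm{OPT}\le k$ exactly when
$$4^n\sum_{|T|\le k}\hat f(T)^2=\sum_{|T|\le k}\ \sum_{x,x'}f(x)f(x')\chi(x_T)\chi(x'_T)$$
is nonzero. The right side is a GapP function.

For hardness, take a $\pm1$-valued circuit $h$ on $m\ge1$ bits, and put $M=(m+1)^{\lceil1/\varepsilon\rceil}$. Use one bit $s$ and $m$ disjoint blocks of $M$ bits. Let $p_i$ be the parity of block $i$. The two-label classifier has gap $f=\chi(s)h(p)$.

Every set with a nonzero Fourier coefficient consists of $s$ and some whole blocks. The coefficient of $\{s\}$ is $2^{-m}\sum_ph(p)$. Thus $\mathrm{OPT}=1$ if that sum is nonzero, and $\mathrm{OPT}>M$ otherwise. Since $n\le(m+1)M\le M^{1+\varepsilon}$, we have $M\ge n^{1-\varepsilon}$.

For item 2, a decisive set exists exactly when $f(x)\ne0$ for some $x$. A decisive proper subset exists exactly when $f$ is not a multiple of $\chi(x)$. Equivalently, $f(x)+f(x')\ne0$ for some $x,x'$ differing in one bit. Both conditions are in NP.

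For hardness, let $f$ be the indicator of a Boolean formula on at least one variable. If the formula is satisfiable, the empty set is decisive. Otherwise no set is. ∎

Checking a *supplied* set in this model is $\operatorname{co}(\mathsf{NP}^{\mathsf{PP}})$-complete (Simas 2026, Theorem 6.35). The budget problem avoids that check because a smallest decisive set has the special form in Lemma 3.1.

When the utilities are stored at the leaves of a decision tree, the count can be computed directly.

**Theorem 3.3 (Pairs of Leaves Find the Optimum).** *Assume two actions and uniform Boolean inputs, with utilities given by a decision tree or a sum of decision trees. In polynomial time, one can find a smallest decisive set or determine that none exists.*

*Proof.* Take $P\equiv1$. For a leaf $\ell$, let $c_\ell$ be its gap times the probability of reaching it. Let $\sigma_{\ell i}=\chi(b)$ if its path fixes input $i$ to $b$, and let $\sigma_{\ell i}=0$ if the path leaves $i$ free. Then $\hat f(T)=\sum_\ell c_\ell\prod_{i\in T}\sigma_{\ell i}$. For every input set $J$, it follows that
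$$\sum_{T\subseteq J}\hat f(T)^2\,t^{|T|}=\sum_{\ell,\ell'}c_\ell c_{\ell'}\prod_{i\in J}\bigl(1+t\,\sigma_{\ell i}\sigma_{\ell'i}\bigr).$$
The right side can be expanded in polynomial time.

Begin with all inputs in $J$. If the polynomial is zero, no decisive set exists. Otherwise its lowest degree $k$ is $\mathrm{OPT}$. Delete inputs from $J$ one at a time, for as long as the coefficient of $t^k$ can be kept positive. The final set has size $k$ and a nonzero Fourier coefficient, so Lemma 3.1 makes it decisive. ∎

## 4. What Changes at Three

### 4.1 One More Value or One More Action

We call the following two families the *boundary families*. Both have independent uniform inputs.

- Two actions, with one ternary input and all other inputs Boolean.
- Three actions, with all inputs Boolean.

**Theorem 4.1 (Exact Classification by Domain Size and Action Count).** *Fix $q,r\ge2$. The budget problem with domains of size at most $q$ and with $r$ actions is $\mathsf{coC}_{=}\mathsf P$-complete if $q=r=2$. It is $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete otherwise. The upper bounds allow arbitrary circuit weights and utilities. The lower bounds hold for uniform classifiers with at most one non-Boolean input.*

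The restrictions cannot be tightened to Boolean inputs with two actions unless $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}=\mathsf{PP}$. In the boundary families, the hardness also survives a very large error in the optimum.

**Theorem 4.2 (A Few Inputs or Nearly All).** *Fix $0<\varepsilon<1/2$. In each boundary family, the following tasks are $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-hard.*

1. *For utilities in $\{0,1,2\}$, decide whether any decisive set exists.*
2. *For classifiers, distinguish $\mathrm{OPT}\le n^\varepsilon$ from $\mathrm{OPT}\ge n-n^\varepsilon$.*
3. *For integer utilities in $[-6,8]$, distinguish $\mathrm{OPT}\le n^\varepsilon$ from the case where the full set is the only decisive set.*

*The instances in items 2 and 3 have $\Lambda=O(n\log n)$.*

An oracle that can check every proposed set is therefore of little use for approximation.

**Corollary 4.3 (Approximation with a Checking Oracle).** *Consider classifiers in either boundary family, and polynomial-time algorithms with an $\mathsf{NP}^{\mathsf{PP}}$ oracle. Such an algorithm can return a decisive set of size at most $(n/\log_2n)\,\mathrm{OPT}$ for $n\ge2$. For fixed $0<\delta<1$, none achieves ratio $\Lambda^{1-\delta}$, and hence none achieves $n^{1-\delta}$, unless $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}=\mathsf P^{(\mathsf{NP}^{\mathsf{PP}})}$.*

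The boundary remains in the same place when fiber scores are easy to compute.

**Theorem 4.4 (Decision Trees Have the Same Boundary).** *Fix $q,r\ge2$. Assume uniform inputs and one decision tree with integer utility vectors at its leaves. The budget problem is in P if $q=r=2$. It is $\Sigma_2^P$-complete otherwise, even when $k=n$.*

### 4.2 Relation to Existing Complexity Results

The closest result is Theorem 6.35 of Simas (2026). Its reduction uses many four-valued inputs and needs the budget to force a choice from each pair. His three-action construction, Theorem S7.1, uses polynomial-length input values and a nonuniform distribution. We take from his work the source problem (1) and the device of cancelling unselected assignments with hidden signs. The new step is to enforce the choice by ties, using only one ternary input or one extra action.

His Theorem 6.41 uses a parity term to give an NP-hard gap between one input and all inputs. We reuse that device in Theorem 4.2(3). His excluded ratio $o(\Lambda/\log\Lambda)$ is slightly larger than ours. However, his family has Boolean inputs and two actions, so Theorem 3.2(2) decides its gap in NP.

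Lemma 3.1 is a short consequence of the expansion behind the spectral characterization of correlation immunity (Xiao and Massey 1988). For a two-label uniform classifier on bits, it says that $\mathrm{OPT}>k$ exactly when the classifier is $k$-resilient. The polynomial in Theorem 3.3 is the standard noise-stability polynomial (O'Donnell 2014). Hiding a fair bit in a long parity is also standard (Chor et al. 1985).

Sheshadri and Smirnov (2026) study a related selection problem modulo two: choose variables whose summation leaves a constant function. They prove $\Sigma_2^{\oplus P}$-completeness and $n^{1-\varepsilon}$ inapproximability. Their criterion concerns monomials over $\mathbb F_2$, whereas Theorem 3.2 depends on a sum of real squares. Wäldchen et al. (2021) select inputs that support one given prediction and obtain $\mathsf{NP}^{\mathsf{PP}}$-completeness. Their problem has no quantifier over all readings.

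## 5. Complexity Beyond the Boolean Two-Action Case

### 5.1 One Function Selects and Another Counts

Fix a normalized instance of (1). Introduce the following Boolean inputs, and write $x$ for their joint state:

- one bit $s$ and the block $u$;
- a pair $y_{j,0},y_{j,1}$ for each $j\le N$;
- a block $v=(c,z',p)$, where $z'$ has $N$ bits, $p$ has $m$ bits, and $c$ has two bits, read as a number in $\{0,1,2,3\}$.

Put $H=|v|=2+N+m$ and $Q=2^{H+N}$. Define
$$d(x)=\chi(s,u)\,\mathbf 1[v=0]\prod_{j=1}^N\frac{\chi(y_{j,0})+\chi(y_{j,1})}2,$$
$$g(x)=\chi(s,u)\,\mathbf 1[c=1]\,h(z',u,p)\prod_{j=1}^N\chi(y_{j,z'_j}).$$
Both functions take values in $\{-1,0,1\}$. Their supports are disjoint, because $d\ne0$ requires $c=0$, while $g\ne0$ requires $c=1$.

The *selector* $I_z$ consists of $s$, all bits of $u$, and $y_{j,z_j}$ for each $j$. Each of its fibers has $Q$ states.

**Lemma 5.1 (Ties Enforce the Selection).** *The function $d_I$ has no zero exactly when $I$ is a selector. For $I=I_z$ and $\eta=\chi(s,u)\prod_j\chi(y_{j,z_j})$,*
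$$d_I=\frac{\eta}{Q},\qquad g_I=\frac{\eta\,G(z,u)}{2^H}.\tag{2}$$

*Proof.* The factors of $d$ depend on disjoint blocks. Hence $d_I$ is the product of their separate averages, and it has no zero exactly when none of those averages has a zero.

The average of $\chi(s,u)$ vanishes unless all its bits are retained. The average of $\mathbf 1[v=0]$ is the constant $2^{-H}$ if no bit of $v$ is retained. Otherwise it vanishes whenever a retained bit is $1$.

The factor for pair $j$ averages to zero if neither bit is retained. If both are retained, it vanishes when they differ. If only $y_{j,b}$ is retained, its average is $\chi(y_{j,b})/2$. This proves the first claim and the formula for $d_I$.

To compute $g_I$, first fix $v$. If $z'\ne z$, the product contains the sign of an omitted bit and averages to zero. What remains is the sum over $p$ at $c=1$ and $z'=z$, divided by $2^H$. ∎

Thus $d_I$ and $g_I$ are both free of zeros exactly when $I=I_z$ for a good $z$. It remains to impose both conditions through a single decision problem.

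We do this with *lotteries*. A lottery assigns each state either a definite label or a *coin*, which chooses labels 1 and 2 with equal probability. The utility of a label is twice its probability, so it lies in $\{0,1,2\}$. All inputs are uniform. Section 5.4 will replace the coins by input bits.

### 5.2 One Ternary Input Imposes Both Tests

Add an input $\tau\in\{0,1,2\}$, and put
$$\Delta(0,x)=d(x),\qquad\Delta(1,x)=g(x),\qquad\Delta(2,x)=-d(x)-g(x).$$
Disjointness of the supports gives $\Delta\in\{-1,0,1\}$. Assign label 1 where $\Delta=1$, label 2 where $\Delta=-1$, and a coin where $\Delta=0$. The gap is $2\Delta$.

**Lemma 5.2 (The Third Value Forces Its Own Input).** *The decisive sets of this lottery are exactly the sets $\{\tau\}\cup I_z$ with $z$ good.*

*Proof.* The three values of $\Delta(\cdot,x)$ sum to zero. Omitting $\tau$ therefore makes every fiber tie.

A set $\{\tau\}\cup I$ is decisive exactly when none of $d_I$, $g_I$, and $d_I+g_I$ has a zero. By Lemma 5.1, the first two conditions say that $I=I_z$ for a good $z$. The third then follows from (2), because $|d_I+g_I|=1/Q+G(z,u)/2^H>0$. ∎

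### 5.3 A Third Label Imposes Both Tests

Now use only the Boolean state $x$. Labels 1 and 2 will compete through $d$. On a selector, the frequency of label 3 will match the larger of their frequencies, apart from a multiple of $g_I$.

To arrange that match, let $\iota(x)\in\{0,\ldots,Q/4-1\}$ be the number whose binary digits are
$$\bigl(z',\ p,\ y_{1,0}\oplus y_{1,1},\ \ldots,\ y_{N,0}\oplus y_{N,1}\bigr).$$
On any fiber of any selector, $(c,\iota)$ takes each of its $Q$ possible values once. Put
$$K=\frac{Q+1}3-\frac Q8.$$
Since $m$ is odd, $Q=2^{2+2N+m}$ is an odd power of two, and $Q\ge32$. Thus $K$ is an integer with $0\le K\le Q/4$.

Assign outcomes as follows:

- label 1 if $d=1$, and label 2 if $d=-1$;
- label 3 if $s=0$ and $g=1$;
- label 3 if $s=0$, $c=2$, and $\iota<K$;
- a coin in all remaining cases.

The first three rules apply at $c=0$, $c=1$, and $c=2$, respectively, so they do not conflict.

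**Lemma 5.3 (The Third Label Tests the Count).** *The decisive sets of this lottery are exactly the selectors $I_z$ with $z$ good.*

*Proof.* Let $\lambda_1,\lambda_2,\lambda_3$ be the label probabilities on an $I$-fiber. Coins contribute equally to the first two, so
$$\lambda_1-\lambda_2=d_I,\qquad\max(\lambda_1,\lambda_2)=\frac{1-\lambda_3+|d_I|}2.\tag{3}$$

Suppose first that $s\notin I$. Then $d_I$ is identically zero. Label 3 requires $s=0$ and $c\in\{1,2\}$, so its overall probability is at most $1/4$. Some fiber therefore has $\lambda_3\le1/4$. On that fiber, $\lambda_1=\lambda_2\ge3/8$ is a tie for the maximum.

Next suppose that $s\in I$ but $I$ is not a selector. By Lemma 5.1, $d_I$ has a zero. Flipping $s$ only changes the sign of $d_I$, so it has a zero with $s=1$. On that fiber, $\lambda_3=0$ and $\lambda_1=\lambda_2=1/2$.

Finally let $I=I_z$. Then $|d_I|=1/Q$, so labels 1 and 2 never tie. On fibers with $s=1$, label 3 is absent and the winner is unique.

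On a fiber with $s=0$, we have $|g|=1$ on exactly a quarter of the states, since $h=\pm1$. The probability that $g=1$ is therefore $1/8+g_I/2$. The third rule contributes $K/Q$, giving
$$\lambda_3=\frac18+\frac{g_I}2+\frac KQ=\frac13\left(1+\frac1Q\right)+\frac{g_I}2.$$
Substituting into (3) yields
$$\lambda_3-\max(\lambda_1,\lambda_2)=\frac34\,g_I.$$
By (2), this fiber has a unique winner exactly when $G(z,u)\ne0$. Every $u$ occurs with $s=0$, which completes the proof. ∎

### 5.4 Classifiers and Approximation Gaps

In a no-instance, neither lottery has a decisive set. Adding a long parity gives the auditor a way to succeed, but only by retaining every bit of that parity.

*Proof of Theorem 4.2.* Both lotteries have polynomial-size circuits. Lemmas 5.2 and 5.3 prove item 1.

Take either lottery, with $n_0$ inputs and encoded length $L\ge n_0$. Add a block $w$ of $M=L^{\lceil1/\varepsilon\rceil}$ uniform bits. Then $n=n_0+M$ and $n_0\le n^\varepsilon$.

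For item 2, keep every definite label. Replace each coin by label 1 if $\chi(w)=1$, and by label 2 otherwise. The result is a uniform classifier.

Suppose $I$ omits a bit of $w$. On each $I$-fiber, $\chi(w)$ is fair and independent of the original inputs. The label probabilities are therefore those of the lottery, conditioned on the original inputs in $I$. Such a set is decisive exactly when its original part is decisive for the lottery.

A yes-instance of (1) thus has $\mathrm{OPT}\le n_0\le n^\varepsilon$. In a no-instance, every decisive set contains all of $w$, so $\mathrm{OPT}\ge M\ge n-n^\varepsilon$.

For item 3, return to the lottery utilities. Let $\zeta=\chi(x,w)$ in the three-action family. In the ternary family, let $\zeta=\chi(x,w)\theta(\tau)$, where $\theta$ takes the values $1,1,-2$. Add $3\zeta$ to the utility of action 1, and subtract it from that of action 2. All utilities then lie in $[-6,8]$.

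The function $\zeta$ averages to zero over any single input. Hence the scores of every proper subset are unchanged. A proper subset is again decisive exactly when its original part is decisive for the lottery.

At an individual state, one of actions 1 and 2 has utility at least $3$. Every other action has utility at most $2$. The full set is therefore decisive, and in a no-instance it is the only decisive set.

Both constructions use $O(L+M)=O(n)$ gates. Thus $\Lambda=O(n\log n)$. ∎

*Proof of Theorem 4.1.* Theorem 3.2 handles $q=r=2$, and Section 2.2 gives the other upper bounds. Apply Theorem 4.2(2) with $\varepsilon=1/3$ and budget $n_0$. Use the ternary family if $r=2$ and $q\ge3$, and the three-label family if $r\ge3$. Any further labels are never output, so they never attain the maximum. ∎

*Proof of Corollary 4.3.* A set of at most $\log_2n$ inputs has polynomially many fibers. Its decisiveness can be checked in polynomial time with a PP oracle. Prefix search with an $\mathsf{NP}^{\mathsf{PP}}$ oracle therefore finds an optimum whenever $\mathrm{OPT}\le\log_2n$. Otherwise, return all $n$ inputs.

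For the lower bound, apply Theorem 4.2(2) with $\varepsilon=\delta/2$. On a yes-instance, ratio $\Lambda^{1-\delta}$ gives a set of size
$$O\bigl((n\log n)^{1-\delta}n^{\delta/2}\bigr)=o(n).$$
On a no-instance, every decisive set has at least $n-n^{\delta/2}$ inputs. For large $n$, the returned size therefore decides (1). ∎

The same search shows that the small optimum in Theorem 4.2 cannot be reduced to $O(\log n)$, unless $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}=\mathsf{NP}^{\mathsf{PP}}$.

**Remark 5.4 (Other Domains and Product Distributions).** The completeness results do not depend on uniformity. Give each input a strictly positive rational distribution from a fixed finite list, on a domain at least as large as the reduction requires. Map that domain onto the required one by $\phi_i$, and let $\nu_i$ be the induced distribution. For a state $\xi$, use the utility
$$U'(a,\xi)=\frac{U(a,\phi(\xi))}{\prod_i\nu_i(\phi_i(\xi_i))},$$
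and clear denominators. Each new fiber's score vector is a positive multiple of the corresponding old one. The decisive sets are unchanged.

Thus two-action hardness holds when all inputs are uniform and ternary. It also holds in the dyadic format of Simas (2026), with probabilities $(1/4,1/4,1/2)$ for $\tau$. This conversion does not preserve classifier utilities.

### 5.5 Simpler Utilities and Stronger Requirements

The ternary construction does not need deep circuits. We introduce gate variables in the manner of Tseitin (1968), and arrange that retaining any of them creates a tie.

**Proposition 5.5 (Bounded-Width Clauses Suffice).** *In the ternary boundary family, existence of a decisive set remains $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete when each action's utility is the indicator of a 4-CNF. Here $\tau\ne j$ counts as one literal.*

*Proof.* Let $b$ be the low bit of $c$. Then $b=0$ on the support of $d$, and $b=1$ on the support of $g$. Take a circuit of binary NOR gates computing $\mathbf 1[d=1]$ and $\mathbf 1[d=-1]$. Take a separate circuit for the two indicators of $g$.

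Add a Boolean input for each gate. A state is *consistent* if every gate bit equals the NOR of its predecessors, conjoined with $b=0$ in the first circuit and with $b=1$ in the second. Each constraint involves at most four bits, so consistency is a 4-CNF. Every $x$ has exactly one consistent extension. Its output bits $o_d^\pm,o_g^\pm$ equal the four indicators.

Give action 1 utility one on consistent states satisfying
$$(\tau\ne0\vee o_d^+)\wedge(\tau\ne1\vee o_g^+)\wedge(\tau\ne2\vee o_d^-\vee o_g^-),$$
and zero elsewhere. Define action 2 by exchanging the superscripts. The gap is $\Delta$ on consistent states and zero on all others. As before, a decisive set must retain $\tau$.

Suppose it also retains a gate bit of the first circuit. Choose a fiber where that bit is $1$ and $\tau=1$. All its consistent states have $b=0$, hence $g=0$, so the fiber ties. For a gate bit of the second circuit, use $\tau=0$ instead.

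If no gate bit is retained, the average gaps are a fixed positive multiple of those in Lemma 5.2. The decisive sets are therefore the same as in that lemma. ∎

The easy case also depends on the exact requirement in Definition 2.1. Three small changes each allow both tests to be imposed on Boolean inputs with two actions.

**Proposition 5.6 (Small Changes Restore the Hardness).** *Assume two actions and uniform Boolean inputs. Existence of a qualifying set is $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-hard under each of the following requirements.*

1. *The set must be decisive and contain one specified input.*
2. *On every fiber, one action must lead by more than $1$ in conditional expected utility.*
3. *The set is used at two successive decisions, and every history must have a unique optimal action.*

*Proof.* For item 1, add the specified bit. Use gap $d$ when it is $0$ and gap $g$ when it is $1$, and apply Lemma 5.1.

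For item 2, use gap $Qd+g$. A nonselector has a fiber with $d_I=0$, where the lead is $|g_I|\le1$. On $I_z$, equation (2) gives lead $1+G(z,u)/2^H$. This exceeds $1$ on every fiber exactly when $z$ is good.

For item 3, draw a fresh uniform state at each stage, independently of earlier states and actions. Use reward gap $d$ at the first stage and $g$ at the second. Both first actions have the same continuation value. The requirement is therefore that neither $d_I$ nor $g_I$ has a zero. ∎

Item 3 reduces the action count in the horizon-two decisiveness bound of Simas (2026, Proposition 7.8) from three to two.

### 5.6 Decision Trees

A small tree cannot compute the long parity in $d$. Instead, we store the selection conditions as separate tests under a short address.

*Proof of Theorem 4.4.* Theorem 3.3 handles $q=r=2$. In the other cases, a fiber score is a polynomial-time sum over leaves. Guessing $I$ and universally checking its fibers gives membership in $\Sigma_2^P$.

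For hardness, take $\exists z\,\forall u\,\varphi$, where $\varphi$ has terms $E_1,\ldots,E_R$. Each term has at most three literals, on distinct variables. Use the bits $u$, the pairs $y_{j,0},y_{j,1}$, and new bits $v_1,\ldots,v_R$. Form the following tests:

- $\chi(u_i)$ for each $i$;
- $\mathbf 1[v_t=1]$ for each $t$;
- $(\chi(y_{j,0})+\chi(y_{j,1}))/2$ for each $j$;
- one formula test.

The formula test finds the first $t$ with $v_t=1$. It returns zero if there is none, or if $u$ falsifies a literal of $E_t$. Otherwise it returns the product of $\chi(y_{j,b})$ over the literals $z_j=b$ in $E_t$. Every test has a polynomial-size tree and values in $\{-1,0,1\}$.

As in Lemma 5.1, the first three kinds of test have nowhere-zero averages exactly when we retain all of $u$, no $v_t$, and one bit from each pair. Let $z$ record those choices. The formula test then averages to
$$\sum_{t=1}^R\pm2^{-t}\,\mathbf 1[E_t(z,u)].$$
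The first nonzero summand is larger in magnitude than all later summands together. The average is therefore nonzero exactly when $\varphi(z,u)$ holds.

Repeat tests until their number is a power of two. Add a logarithmic-length address $\alpha$, and let $\gamma$ evaluate the addressed test. Both $\gamma$ and $\chi(\alpha)$ have polynomial-size trees. The source formula is true exactly when some $I\supseteq\alpha$ makes $\gamma_I$ nowhere zero.

For two actions, add a ternary input $\tau$. At its three values, use the gaps
$$2\chi(\alpha),\qquad\gamma,\qquad-2\chi(\alpha)-\gamma.$$
They sum to zero, so a decisive set retains $\tau$. The first gap then forces all of $\alpha$. The third cannot average to zero, because $|\gamma_I|\le1$. Only the required condition on $\gamma_I$ remains.

For three actions, add a bit $s$ instead. Use
$$U(1,\cdot)=\chi(s,\alpha),\qquad U(2,\cdot)=-\chi(s,\alpha),\qquad U(3,\cdot)=\begin{cases}1+\gamma,&s=0,\\-2,&s=1.\end{cases}$$
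If $s$ is omitted, the first two actions average to zero and the third to at most zero. If $s$ is retained but an address bit is omitted, a fiber with $s=1$ has averages $(0,0,-2)$. Both cases give a tie.

If $s$ and $\alpha$ are retained, the first two averages are $1$ and $-1$ in some order. A tie then occurs exactly when $s=0$ and $\gamma_I=0$. For $r>3$, give each further action utility $-3$. Neither reduction uses a budget. ∎

## 6. The Complete Classifications

The table collects the results for fixed $q$ and $r$. The first three rows allow circuit weights and utilities. Their lower bounds already hold for uniform inputs.

| Question | Boolean inputs and two actions | Every other $(q,r)$ |
|---|---|---|
| Does a decisive set exist? | NP-complete | $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete |
| Is some proper subset decisive? | NP-complete | $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete |
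| Does a decisive set fit the budget? | $\mathsf{coC}_{=}\mathsf P$-complete | $\mathsf{NP}^{(\mathsf{NP}^{\mathsf{PP}})}$-complete |
| The budget question for one decision tree on uniform inputs | P | $\Sigma_2^P$-complete |

In the first two rows, Theorem 4.2 extends to more than three actions by giving each extra action a utility below all the others.

## 7. Open Problems

First, Theorem 4.2(3) uses utilities that are not those of a classifier. For three-label classifiers on uniform bits, is it equally hard to decide whether some proper subset is decisive?

Second, a checking oracle achieves ratio $n/\log_2n$ on the boundary classifiers, while Corollary 4.3 conditionally excludes $n^{1-\delta}$. The best ratio between these bounds is not determined here.

## 8. Conclusion

For two actions on Boolean inputs, a smallest set that carries any information about the score gap already resolves every tie. The budget problem then reduces to one exact count, and it is polynomial-time solvable for decision trees on uniform inputs.

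One three-valued input or one additional action removes this shortcut. The auditor must again choose inputs, examine every reading, and compare sums over hidden states. For circuit classifiers, that difficulty remains even when the returned set may exceed the optimum by a factor $n^{1-\delta}$.
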